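# Cross-validated variable selection in discriminant analysis with mixed variables: a fractional Brownian limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mbina Mbina, Nkiet and Eyi-Obiang (2017) select continuous variables along an ordered list and tune their method by leave-one-out classification accuracy. We determine what such tuning selects under the location model, with several groups and unknown covariance matrix. As irrelevant variables are added, the leave-one-out curve converges to a fractional Brownian motion of Hurst index $1/4$ with linear drift. This gives the limit law of the number of variables selected by mistake, for any number $r\le n^{1-\gamma}$ of irrelevant candidates. When the exponents of the penalties are tuned over a fine grid, the method is inconsistent for fixed $r$. With the logarithmic penalty and a growing number of pure noise variables, it returns either the correct set or all the variables. The two outcomes are equally likely if $r\ll n^{1/3}$, and consistency returns if $n^{1/3}\ll r\le n^{1/2-\gamma}$.

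**Keywords:** Variable selection; Discriminant analysis; Mixed variables; Cross-validation; Fractional Brownian motion

**MSC:** 62H30; 60G22

## 1 Introduction

Discrimination from continuous and binary variables is usually based on the location model (Olkin and Tate 1961, Krzanowski 1975). For such data, Mbina Mbina, Nkiet and Eyi-Obiang (2017), hereafter MNE, extended the selection method of Nkiet (2012). A first penalty, of size $n^{-\alpha}$, orders the continuous variables. A second one, of size $n^{-\beta}$, decides where the list is cut. Their theory concerns a fixed pair $(\alpha,\beta)$, but they recommend choosing this pair by maximising the leave-one-out proportion of correct classifications. We ask what is selected when this is done. An unusual feature of their method makes an exact answer possible. The first penalty depends on the index of the variable, so the irrelevant variables enter in a deterministic order.

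For smooth losses, the corresponding question is classical. Leave-one-out cross-validation behaves like Akaike's criterion (Stone 1977, Shao 1993), which is governed by a random walk with negative drift. However many superfluous variables are offered, the correct model keeps a limiting probability above $0.71$ (Shibata 1976, Woodroofe 1982). In least-squares density estimation, Maillard (2021) obtained a local Brownian approximation of the cross-validation curve.

Less is known for classification accuracy. Yang (2006) gave sufficient conditions on the splitting ratio for choosing the better of two classifiers. Hall and Kang (2005) showed that cross-validation fails to choose the bandwidths of kernel classifiers. Austern and Zhou (2020) proved central limit theorems for cross-validated risks, including that of linear discriminant analysis, at a scale on which our nested rules are indistinguishable. The order $n^{1/3}$ found below can be anticipated from cube root asymptotics (Kim and Pollard 1990) and from oracle inequalities for hold-out selection (Blanchard and Massart 2006). We know of no limit law for the leave-one-out curve or for the selected dimension, even for Fisher's rule with two groups and no binary variable.

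In this paper, we obtain these laws. The setting is given in Section 2. In Section 3, we couple the leave-one-out curve with a curve computed on an independent test sample and deduce its fractional Brownian limit. Section 4 applies this to the choice of the dimension, where we also find the exact order of the tolerance that restores consistency, and then to the choice of $(\alpha,\beta)$. The constants are evaluated on an example in Section 5. Section 6 contains the proofs.

## 2 Statement of the problem

Let $X\in\mathbb R^p$ be the vector of continuous variables, $U\in\{1,\dots,M\}$ the cell determined by the binary variables, and $Z\in\{1,\dots,q\}$ the group, with $q\ge2$. A pair $(\ell,m)$ is called a stratum. We assume that $p_{\ell m}=P(Z=\ell,U=m)>0$, and that in this stratum $X$ has law $N(\mu_{\ell m},\Sigma)$ with $\Sigma$ invertible. This is the model under which the allocation rule used by MNE is optimal. We observe an i.i.d. sample of size $n$.

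Let $\mu_m$ and $V_m$ be the mean and covariance matrix of $X$ given $U=m$. For $K\subset I=\{1,\dots,p\}$, let $Q_{K|m}$ be the inverse of the $K\times K$ block of $V_m$, completed by zeros. The criterion of MNE is
$$
\xi_K=\sum_{\ell,m}p_{\ell m}^2\,\|(\mathrm{Id}-V_mQ_{K|m})(\mu_{\ell m}-\mu_m)\|^2 .
$$
It vanishes exactly when $K$ contains the set $I_1$ of relevant variables, which is the union of the supports of the vectors $V_m^{-1}(\mu_{\ell m}-\mu_{\ell'm})$. Here $V_m$ may be replaced by $\Sigma$, because the range of $V_m-\Sigma$ is spanned by the differences $\mu_{\ell m}-\mu_{\ell' m}$.

Put $s=|I_1|$, $r=p-s$ and $K_i=I\setminus\{i\}$. Let $\sigma$ be the permutation that sorts the $\xi_{K_i}$ in decreasing order, ties being broken by index, and put
$$
J_k=\{\sigma(1),\dots,\sigma(s+k)\},\qquad 1-s\le k\le r .
$$
Thus $J_0=I_1$, and $J_k$ contains $k$ irrelevant variables when $k\geq 0$.

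Let $X^0$ be the vector of relevant variables and $T=(X^0,U,Z)$. In stratum $(\ell,m)$, $X^0$ has mean $\nu_{\ell m}$, covariance matrix $\Sigma_0$ and density $\phi_{\ell m}$. The Bayes rule maximises over $\ell$ the score
$$
\delta_{\ell m}(x)=\nu_{\ell m}^T\Sigma_0^{-1}x-\tfrac12\nu_{\ell m}^T\Sigma_0^{-1}\nu_{\ell m}+\log p_{\ell m}.
$$
We fix an arbitrarily small $\gamma\in\,]0,1/4[$ and assume throughout:

**(H1)** The law of $T$ does not depend on $n$, and $1\le r\le n^{1-\gamma}$.

**(H2)** In each cell the $\nu_{\ell m}$ are distinct, and the hyperplanes $\{\delta_{\ell m}=\delta_{\ell'm}\}$ and $\{\delta_{\ell m}=\delta_{\ell''m}\}$ differ whenever $\ell,\ell',\ell''$ are distinct.

The fitted rule based on $K$ uses scores of the same form for the variables in $K$, with the empirical means, the empirical frequencies and the pooled maximum likelihood covariance matrix. Let $C_n(K)$ be the number of observations correctly allocated by the rule fitted to the other $n-1$. Our main object is the curve
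$$
S_n(k)=C_n(J_k)-C_n(J_0).
$$

Finally, let $\varepsilon_j$, $1\le j\le r$, be the standardised residual of $X^{(\sigma(s+j))}$ in its within-stratum regression on the variables in $J_{j-1}$. These innovations are independent standard normal variables, independent of $T$.

## 3 The leave-one-out curve

For a triple $a=(m,\ell,\ell')$ with $\ell<\ell'$ and for $w\in\mathbb R^{qM}$, write $w_a=w_{\ell m}-w_{\ell'm}$. Let $F_a$ be the set where $\delta_{\ell m}$ and $\delta_{\ell'm}$ are both maximal among the scores of cell $m$. Put
$$
\kappa_a=\frac{\int_{F_a}p_{\ell m}\phi_{\ell m}}{\|\Sigma_0^{-1}(\nu_{\ell m}-\nu_{\ell'm})\|},\qquad
v_a=\frac1{p_{\ell m}}+\frac1{p_{\ell'm}}+(\nu_{\ell m}-\nu_{\ell'm})^T\Sigma_0^{-1}(\nu_{\ell m}-\nu_{\ell'm}),
$$
the integral being taken with respect to $(s-1)$-dimensional measure. Some $\kappa_a$ is positive, since the Bayes rule is not constant in any cell. Define
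$$
\tau^2=\sqrt{8/\pi}\,\sum_a\kappa_a\sqrt{v_a},\qquad \vartheta=\tfrac12\sum_a\kappa_av_a .
$$
For two groups and one cell, $\vartheta/n$ is the classical increase in error rate caused by one useless variable (Efron 1975).

Next, put
$$
\omega_{\ell m}(T)=p_{\ell m}^{-1}\mathbf 1_{\{Z=\ell,U=m\}}-\nu_{\ell m}^T\Sigma_0^{-1}(X^0-\nu_{ZU}),
$$
and let $\rho_{\ell m}(T)$ be the residual of $\mathbf 1_{\{Z=\ell,U=m\}}$ in its $L^2$ projection on $\mathbf 1_{\{U=m\}}$ and $\mathbf 1_{\{U=m\}}X^0$. We denote by $(\zeta_j,\eta_j)_{j\ge1}$ i.i.d. centred Gaussian vectors in $\mathbb R^{qM}\times\mathbb R^{qM}$ whose covariance matrix is the matrix of second moments of $(\omega(T),\rho(T))$. In particular $E\zeta_{j,a}^2=v_a$.

For an array $b=(b_{\ell m})$ of affine functions on $\mathbb R^s$, let $\chi(T;b)$ equal $1$ if the scores $\delta_{\ell m}+b_{\ell m}$ allocate $T$ correctly, and $0$ otherwise. Vectors of $\mathbb R^{qM}$ are regarded as constant arrays.

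**Proposition 1.** *On an extension of the probability space there are, for each $n$, four independent objects: an array $\tilde b=O_P(n^{-1/2})$, i.i.d. copies $T_i^*$ of $T$, i.i.d. standard normal variables $\varepsilon'_{ij}$, and a sequence $(\zeta_j,\eta_j)$ as above, with the following property. If*
$$
w_i(k)=\frac1{\sqrt n}\sum_{j\le k}\varepsilon'_{ij}\zeta_j,\qquad
S_n^*(k)=\sum_{i=1}^n\big\{\chi(T_i^*;\tilde b+w_i(k))-\chi(T_i^*;\tilde b)\big\},
$$
*then*
$$
\max_{1\le k\le r}\frac{|S_n(k)-S_n^*(k)|}{(nk)^{1/4}+k}\longrightarrow0\quad\text{in probability.}
$$

This representation explains the Hurst index. Adding $k$ variables moves the scores by about $\sqrt{k/n}$, so about $\sqrt{nk}$ allocations change. The observations concerned lie near a Bayes boundary, where gains and losses are almost equally likely. The count therefore fluctuates by about $(nk)^{1/4}$.

Let $B$ and the $B_a$ be independent fractional Brownian motions of index $1/4$, so that $E(B(t)-B(t'))^2=|t-t'|^{1/2}$. We take them independent of $(\zeta_j,\eta_j)$ and put
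$$
\Theta_a(k)=\sum_{j\le k}\zeta_{j,a}^2,\qquad G(k)=(8/\pi)^{1/4}\sum_a\sqrt{\kappa_a}\,B_a(\Theta_a(k)).
$$

**Theorem 1.**

*(i) If $r$ is fixed, then $(n^{-1/4}S_n(k))_{0\le k\le r}$ converges in distribution to $(G(k))_{0\le k\le r}$, jointly with $(\zeta_j,\eta_j)_{j\le r}$.*

*(ii) If $k_n\le r$, $k_n\to\infty$ and $k_n/n^{1/3}\to c\in[0,\infty[$, then, in distribution for the uniform norm on $[0,1]$,*
$$
(nk_n)^{-1/4}S_n(\lfloor tk_n\rfloor)\longrightarrow\tau B(t)-\vartheta c^{3/4}t .
$$

*(iii) We have*
$$
\lim_{A\to\infty}\limsup_{n\to\infty}P\big(S_n(k)>-\vartheta k/2\text{ for some }k\in[An^{1/3},r]\big)=0 .
$$

## 4 Selection of variables

### 4.1 Choosing the dimension

We first keep the order $\sigma$ fixed and let cross-validation cut the list. For $t\ge0$, let $\hat k(t)$ be the smallest $k\in\{1-s,\dots,r\}$ such that $C_n(J_k)\ge\max_jC_n(J_j)-t$. The usual choice is $\hat k=\hat k(0)$.

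**Theorem 2.**

*(i) If $r$ is fixed, then $\hat k$ converges in distribution to $k_r^*=\operatorname{argmax}_{0\le k\le r}G(k)$. This variable has the same law as $r-k_r^*$, so its mean is $r/2$. Moreover*
$$
P(k_r^*=0)=r^{-3/4+o(1)}\qquad(r\to\infty).
$$

*(ii) If $r\to\infty$ and $r/n^{1/3}\to c<\infty$, then $\hat k/r$ converges in distribution to $\operatorname{argmax}_{0\le t\le1}\{\tau B(t)-\vartheta c^{3/4}t\}$.*

*(iii) If $r/n^{1/3}\to\infty$, then, in distribution,*
$$
n^{-1/3}\,\hat k\longrightarrow(\tau/\vartheta)^{4/3}\operatorname*{argmax}_{t\ge0}\{B(t)-t\}.
$$
*The limits in (ii) and (iii) are almost surely positive.*

*(iv) Let $0\le t_n=o(n)$. Then $P(\hat k(t_n)=0)\to1$ if and only if*
$$
t_n\big/\big(n\min(r,n^{1/3})\big)^{1/4}\longrightarrow\infty .
$$

The number of false selections is thus of order $\min(r,n^{1/3})$, whereas for Akaike's criterion it is bounded in probability. In terms of accuracy, the critical tolerance is $n^{-3/4}$ for fixed $r$ and never exceeds $n^{-2/3}$.

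### 4.2 Choosing $(\alpha,\beta)$

Let $f$ be strictly decreasing and $g$ strictly increasing, both from $I$ to $\mathbb R_+$, and let $\hat\xi_K$ be the empirical version of $\xi_K$. The method of MNE sorts the numbers $\hat\xi_{K_i}+n^{-\alpha}f(i)$ in decreasing order by a permutation $\hat\sigma$. It keeps $\hat\sigma(1),\dots,\hat\sigma(\hat s)$, where $\hat s$ is the smallest minimiser of
$$
i\mapsto\hat\xi_{\{\hat\sigma(1),\dots,\hat\sigma(i)\}}+n^{-\beta}g(\hat\sigma(i)).\tag{1}
$$
To evaluate $(\alpha,\beta)$, each observation is removed in turn, both selection and fitting are repeated, and the correct allocations are counted. Let $\hat I_1$ be the set selected from the full sample with any pair that maximises this count over
$$
\mathcal P_n=[\gamma,\tfrac12-\gamma]\times\big(L_n^{-1}\mathbb N\cap[\gamma,1[\,\big),\qquad \log n\ll L_n\le(\log n)^{O(1)} .
$$
MNE write the maximum over the whole rectangle $]0,1/2[\,\times\,]0,1[$. The grid avoids the very short intervals of $\beta$ on which different leave-one-out samples select different sets. We make no claim about the maximum over the whole rectangle.

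Put $\lambda_j=\operatorname{Cov}(X,\varepsilon_j)\in\mathbb R^p$ and, for $0\le k\le r$,
$$
\Xi_k=\sum_{\ell,m}\Big\|\sum_{k<j\le r}\eta_{j,\ell m}\lambda_j\Big\|^2,\qquad g_k=g(\sigma(s+k)).
$$
Let $\mathcal V$ be the set of those $k$ which, for some $x>1$, are the unique minimiser of $\Xi_k+xg_k$. They are vertices of the lower convex hull of the points $(g_k,\Xi_k)$.

**Theorem 3.** *Suppose that the law of $(X,U,Z)$ does not depend on $n$. Then, for $0\le k\le r$,*
$$
P(\hat I_1=J_k)\longrightarrow P\Big(\operatorname*{argmax}_{j\in\mathcal V}G(j)=k\Big).
$$
*In particular, whatever $f$ and $g$,*
$$
\lim_{n\to\infty}P(\hat I_1\ne I_1)\ \ge\ \tfrac12P(\Xi_0>g_r-g_0)\ >\ 0 .
$$

For tuning, MNE use $g(i)=(\log i)^{0.1}$ and $f=1/g$. With such penalties and many irrelevant variables, the answer becomes explicit.

**Theorem 4.** *Suppose that $I_1=\{1,\dots,s\}$ and that the other variables are independent standard normal, independent of $T$. Let $g(i)=(\log i)^\theta$ with $\theta>0$, and $f=1/g$ with $f(1)=+\infty$. If $r\to\infty$, $r\le n^{1/2-\gamma}$ and $r/n^{1/3}\to c\in[0,\infty]$, then*
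$$
P(\hat I_1=I_1)\longrightarrow\Phi(\vartheta c^{3/4}/\tau),\qquad
P(\hat I_1=I)\longrightarrow1-\Phi(\vartheta c^{3/4}/\tau),
$$
*where $\Phi$ is the standard normal distribution function.*

For $c=0$, the tuned method behaves like a fair coin deciding between the correct set and no selection at all. Adding more noise variables makes it consistent, because the only competitor of $I_1$ becomes poor enough for cross-validation to reject it.

## 5 An example

Take two groups and $M$ cells, with equally likely strata and Mahalanobis distance $\Delta$ between the groups in each cell. Then
$$
\kappa:=\sum_a\kappa_a=\frac{\Phi'(\Delta/2)}{2\Delta},\qquad v_a=4M+\Delta^2,\qquad
\Big(\frac\tau\vartheta\Big)^{4/3}=\frac{\big(4\sqrt{8/\pi}/\kappa\big)^{2/3}}{4M+\Delta^2}.
$$
For $\Delta=1$, the last constant is about $2.19$ when $M=1$. It is about $0.33$ when $M=8$, as in the simulations of MNE.

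Their design also shows that the numbering of the variables matters. There $\Sigma^{-1}(\mu_2-\mu_1)=(0,-\tfrac12,\tfrac12,-\tfrac12,1)^T$, so $r=1$ and $\sigma(5)=1$. On the event $\hat\sigma=\sigma$, both terms of (1) are smallest at $i=5$, and all five variables are kept even without tuning. The consistency theorem of MNE should therefore be read with the condition $\sigma(s)<\sigma(s+1)$, or with $g(i)$ in place of $g(\hat\sigma(i))$. Theorem 3 covers every numbering. Its proof also applies to the modified penalty, with $g_k=g(s+k)$.

## 6 Proofs

### 6.1 Some useful results

We write $Y=\tilde O(u)$ if, for some constant $C$, the inequality $\|Y\|\le(\log n)^Cu$ fails with probability $O(n^{-A})$ for every $A$, uniformly in the indices involved. Such bounds can be combined over polynomially many indices. They will follow from Gaussian, chi-square and Bernstein tail inequalities. We also use the fact that the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001).

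We have $\varepsilon_j=t_j^T(X-\mu_{ZU})$, where $t_j$ is supported on $J_j$ and $\Sigma t_j$ vanishes on $J_{j-1}$. Since $\Sigma^{-1}(\mu_{\ell m}-\mu_{\ell'm})$ is supported on $J_0$, the number $t_j^T\mu_{\ell m}$ does not depend on $\ell$. Hence $(X^0,\varepsilon_1,\dots,\varepsilon_k)$ is obtained from the variables in $J_k$ by an invertible linear map and a translation depending only on the cell. The fitted rule is invariant under these operations, so $C_n(J_k)$ may be computed from $(X^0,\varepsilon_1,\dots,\varepsilon_k)$.

Put
$$
R(b)=E\chi(T;b),\qquad \operatorname{gap}(T;b)=\min_{\ell\ne\ell'}\big|(\delta+b)_{\ell U}(X^0)-(\delta+b)_{\ell'U}(X^0)\big| .
$$

**Lemma 1.** *For $b,b'$ in a neighbourhood of $0$, $u>0$, and constant arrays $w,w'$:*

*(i) $P(\operatorname{gap}(T;b)\le u)\le Cu$ and $E|\chi(T;b)-\chi(T;b')|\le C\|b-b'\|$;*

*(ii) $|R(b)-R(b')|\le C\|b-b'\|(\|b\|+\|b'\|)$;*

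*(iii) $E|\chi(T;b+w)-\chi(T;b+w')|=2\sum_a\kappa_a|w_a-w'_a|+o(\|w-w'\|)$ as $(b,w,w')\to0$;*

*(iv) $R(w)-R(0)=-\frac12\sum_a\kappa_aw_a^2+o(\|w\|^2)$ as $w\to0$.*

*Proof.* Given the stratum, a difference $D$ of two perturbed scores is an affine function of $X^0$, with bounded coefficients and gradient bounded away from zero. It therefore has a bounded density. The residual $X^\perp$ of $X^0$ on $D$ is independent of $D$, and $1+\|X^0\|\le C(1+\|X^\perp\|+|D|)$. Conditioning on $X^\perp$ gives, for small $u$ and hence for all $u$,
$$
E\big[(1+\|X^0\|)\,\mathbf 1\{|D|\le u(1+\|X^0\|)\}\big]\le Cu .\tag{2}
$$
Suppose that $b$ and $b'$ lead to different groups $\ell$ and $\ell'$. The corresponding difference then changes sign, so
$$
|D|\le C\|b-b'\|(1+\|X^0\|),\qquad |\delta_{\ell U}-\delta_{\ell'U}|\le C(\|b\|+\|b'\|)(1+\|X^0\|).
$$
The posterior probabilities are proportional to $e^{\delta_{\ell U}}$, so those of $\ell$ and $\ell'$ differ by at most $|\delta_{\ell U}-\delta_{\ell'U}|$. Thus (2) gives (i) and (ii).

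For (iii), fix $a=(m,\ell,\ell')$ and suppose that $w_a>w'_a$; the other case is symmetric. Let $\Omega$ be the set of points sent to $\ell$ by $b+w$ and to $\ell'$ by $b+w'$. It lies in the slab $\{0\le D\le w_a-w_a'\}$, where $D$ is the difference of the two scores under $b+w$. Take $y$ in the hyperplane $\{\delta_{\ell m}=\delta_{\ell'm}\}$. The normal line through $y$ meets the slab in an interval which shrinks to $y$ and has length
$$
(1+o(1))\,(w_a-w'_a)\big/\|\Sigma_0^{-1}(\nu_{\ell m}-\nu_{\ell'm})\| .
$$
By (H2), for almost every $y$, this interval is eventually contained in $\Omega$ if $y\in F_a$ and disjoint from $\Omega$ otherwise, up to its endpoints.

On $\Omega$, the two values of $\chi$ differ when $Z\in\{\ell,\ell'\}$. The corresponding density $p_{\ell m}\phi_{\ell m}+p_{\ell'm}\phi_{\ell'm}$ equals $2p_{\ell m}\phi_{\ell m}$ on the hyperplane. The supremum of a Gaussian density along the normal line is integrable in $y$, so dominated convergence gives (iii).

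For (iv), take $b=w'=0$ and integrate instead $p_{\ell m}\phi_{\ell m}-p_{\ell'm}\phi_{\ell'm}$. Near $y$ this is equivalent to $p_{\ell m}\phi_{\ell m}(y)(\delta_{\ell m}-\delta_{\ell'm})$, and the last factor ranges over $[-w_a,0]$. The contribution of $a$ is $-\kappa_aw_a^2/2+o(w_a^2)$. $\square$

Let $\delta+\hat b$ be the scores fitted to $T_1,\dots,T_n$, so that $\hat b$ is both $O_P(n^{-1/2})$ and $\tilde O(n^{-1/2})$. The *margins* of an observation are the differences between the score of its own group and the other scores. Put
$$
b^*_{\ell m}=\delta_{\ell m}-\log p_{\ell m}-\frac1{2p_{\ell m}},\qquad u_k=\frac{\sqrt{k+1}}n+\Big(\frac kn\Big)^{3/2}.
$$

**Lemma 2.** *One can construct $(\varepsilon'_{ij})$ and $(\zeta_j,\eta_j)$, independent of each other and of $(T_i)$, such that:*

*(i) $n^{-1/2}\sum_i\varepsilon_{ij}\rho(T_i)=\eta_j+\tilde O(n^{-1/2})$;*

*(ii) for $0\le k\le r$, the leave-one-out margins of observation $i$ based on $J_k$ are, up to $\tilde O(u_k)$, the margins of $T_i$ for the scores*
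$$
\delta+\hat b+\frac kn\,b^*+w'_i(k).
$$
*Here $w_i'(k)$ is a function of $(\varepsilon',\zeta)$, $w_i'(k)-w_i(k)=\tilde O(k/n)$, and $w_i(k)=\tilde O(\sqrt{k/n})$.*

*Proof. Construction.* Let $\varphi(T)$ be an $L^2$-orthonormal basis of the span of the stratum indicators and the coordinates of the $\mathbf 1_{\{U=m\}}X^0$. Then $(\omega,\rho)=\mathbf A\varphi$ for a fixed matrix $\mathbf A$. Let $\mathbf F$ have rows $\varphi(T_i)^T$, and let $H$ be the projector onto its range. Let $H_0$ be the projector onto the smaller space spanned by the stratum indicators and the columns of $X^0$. We have $\mathbf F^T\mathbf F/n=\mathrm{Id}+\tilde O(n^{-1/2})$ and $H_{ii}=\tilde O(1/n)$.

Let $\mathbf E=(\varepsilon_{ij})$, with columns $\mathbf E_j$, and let $\mathbf E''$ be an independent copy. Define
$$
\mathbf E'=(\varepsilon'_{ij})=(\mathrm{Id}-H)\mathbf E+H\mathbf E'',\qquad y_j=(\mathbf F^T\mathbf F)^{-1/2}\mathbf F^T\mathbf E_j,\qquad(\zeta_j,\eta_j)=\mathbf Ay_j .
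$$
For $j>r$, and on the exponentially unlikely event that $\mathbf F$ lacks full rank, use fresh Gaussian variables. Given $(T_i)$, the matrix $\mathbf E'$ and the $y_j$ are independent and standard Gaussian. This proves the independence claim. Also $n^{-1/2}\mathbf F^T\mathbf E_j=y_j+\tilde O(n^{-1/2})$, which gives (i).

*The exact margin.* Fix $k$ and keep only the first $k$ columns of $\mathbf E,\mathbf E',\mathbf E''$. Let observation $i$ lie in stratum $(z,m)$, of size $N_{zm}$, and let $\ell\ne z$. Let $e$ be its deviation from the stratum mean, $d$ the difference between the means of strata $(z,m)$ and $(\ell,m)$, and $W$ the pooled matrix of sums of squares and products. Write $[x,y]=x^TW^{-1}y$, $h=[e,e]$ and $\varrho=N_{zm}/(N_{zm}-1)$.

Removing the observation changes $W$ to $W-\varrho ee^T$, and its deviation from its own mean to $\varrho e$. By the Sherman–Morrison formula, its margin against $\ell$ is
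$$
\frac{n-1}2\left\{[d,d]+\frac{2[e,d]+\varrho[e,d]^2-(\varrho^2-1)h}{1-\varrho h}\right\}+\log\frac{N_{zm}-1}{N_{\ell m}} .\tag{3}
$$

Block inversion gives $[x,y]=[x,y]_0+\tilde x^T\tilde W^{-1}\tilde y$. Here $[\cdot,\cdot]_0$ is the same form computed from $X^0$ alone, $\tilde W=\mathbf E^T(\mathrm{Id}-H_0)\mathbf E$, and a tilde on a vector denotes its last $k$ coordinates adjusted by the pooled regression on $X^0$. Thus $\tilde e$ is row $i$ of $(\mathrm{Id}-H_0)\mathbf E$, and
$$
\tilde d=n^{-1/2}(\hat\zeta_{j,zm}-\hat\zeta_{j,\ell m})_{j\le k},\qquad \hat\zeta_j=n^{-1/2}\sum_i\varepsilon_{ij}\hat\omega(T_i),
$$
where $\hat\omega$ is $\omega$ with estimated parameters. Given $(T_i)$, $\hat\zeta_j$ is a function of $H_0\mathbf E_j$. Moreover $\hat\zeta_j=\zeta_j+\Gamma_ny_j$, for a matrix $\Gamma_n=\tilde O(n^{-1/2})$ depending only on $(T_i)$.

*Quadratic terms.* Put $W'=\mathbf E'^T\mathbf E'$, and let $v$ be the value of $v_a$ for the groups $z,\ell$ in cell $m$. The eigenvalues of $\tilde W/n$ and $W'/n$ are $1+\tilde O(\sqrt{k/n})$. Chi-square bounds give $\|\tilde e\|^2=k+\tilde O(\sqrt k)$ and $n\|\tilde d\|^2=kv+\tilde O(\sqrt k)$. Therefore
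$$
h=\frac kn+\tilde O(u_k),\qquad n\,\tilde d^T\tilde W^{-1}\tilde d=\frac{kv}n+\tilde O(u_k).\tag{4}
$$

*The cross term.* We have
$$
(\mathrm{Id}-H_0)\mathbf E-\mathbf E'=(H-H_0)\mathbf E-H\mathbf E'',\qquad
\tilde W-W'=\mathbf E^T(H-H_0)\mathbf E-\mathbf E''^TH\mathbf E''.
$$
The rows of the first matrix are $\tilde O(\sqrt{k/n})$. The second matrix has norm $\tilde O(k)$, since $H$ has bounded rank. Writing $\varepsilon_i'$ for row $i$ of $\mathbf E'$, we get
$$
n\tilde W^{-1}\tilde e-nW'^{-1}\varepsilon'_i=\tilde O\big(\sqrt{k/n}+k^{3/2}/n\big)=\tilde O(\sqrt n\,u_k).
$$
Given $(T_i)$, this vector is independent of $\tilde d$, whose coordinates are independent centred Gaussian variables of variance $O(1/n)$. Their inner product is thus $\tilde O(u_k)$.

Next, $nW'^{-1}\varepsilon_i'$ is $\tilde O(\sqrt k)$ and independent of the $y_j$. Replacing $\hat\zeta_j$ by $\zeta_j$ in its inner product with $\tilde d$ therefore costs $\tilde O(\sqrt k/n)$. Hence
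$$
n\,\tilde e^T\tilde W^{-1}\tilde d=w'_i(k)_{zm}-w'_i(k)_{\ell m}+\tilde O(u_k),\qquad
w'_i(k)=\frac1{\sqrt n}\sum_{j\le k}(nW'^{-1}\varepsilon_i')_j\,\zeta_j .\tag{5}
$$
As $nW'^{-1}\varepsilon_i'-\varepsilon_i'=\tilde O(k/\sqrt n)$, conditioning on $\mathbf E'$ gives the stated bounds on $w_i'-w_i$ and $w_i$.

*Conclusion.* Insert (4) and (5) into (3). Use the facts that $n[e,d]$ and $n[d,d]$ are $\tilde O(1)$, and that $n(\varrho^2-1)/2=1/p_{zm}+\tilde O(n^{-1/2})$. Up to $\tilde O(u_k)$, the margin equals
$$
\Big\{n[e,d]_0+\frac n2[d,d]_0+\log\frac{N_{zm}}{N_{\ell m}}\Big\}
+\frac kn\Big\{n[e,d]_0+\frac v2-\frac1{p_{zm}}\Big\}+w'_i(k)_{zm}-w'_i(k)_{\ell m}.
$$
The first brace is the margin for $\delta+\hat b$. The second is $b^*_{zm}(X_i^0)-b^*_{\ell m}(X_i^0)+\tilde O(n^{-1/2})$, and $kn^{-3/2}\le u_k$. This proves (ii). $\square$

**Lemma 3.** *There is $c_0>0$ such that, with probability tending to one, $S_n(k)\le-c_0n$ for all $k<0$.*

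*Proof.* Let $\emptyset\neq K\subset J_0$. By (3), applied to the variables in $K$, the leave-one-out margins are within $\tilde O(1/n)$ of those of the rule fitted to the whole sample. With probability tending to one, the score differences of that rule have gradients of norm at least $n^{-2/3}$, because the stratum means are conditionally Gaussian with variances of order $1/n$. The correctness of the two allocations can then differ only within distance $n^{-1/4}$ of finitely many hyperplanes.

By the uniform law of large numbers for polyhedra with a bounded number of faces, $C_n(K)/n$ is therefore the true accuracy of the fitted rule plus $o_P(1)$. For $K=J_0$, this tends to $R(0)$.

If $K$ omits some $j\in I_1$, this accuracy is at most the Bayes accuracy without $X^{(j)}$, which is less than $R(0)$. Indeed, in some cell the coefficients of $x_j$ in the scores are not all equal. Whatever the other coordinates, the Bayes decision, which is almost everywhere unique, then differs as $x_j\to+\infty$ and as $x_j\to-\infty$. $\square$

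### 6.2 Proof of Proposition 1

Condition on $(\varepsilon',\zeta)$, on the event where the bounds of Lemma 2 on $w_i$ and $w_i'$ hold. The $T_i$ remain i.i.d. Apply Bernstein's inequality with Lemma 1(i)–(ii), for all $k$, all $u\in\{1/n,2/n,\dots,1\}$, and all $b,b'$ in an $n^{-2}$-net of a small neighbourhood of $0$. This gives
$$
\#\{i:\operatorname{gap}(T_i;b+w_i'(k))\le u\}=\tilde O(nu),\tag{6}
$$
the same bound for $w_i$, and, with $\iota=\|b-b'\|+k/n$,
$$
\sum_i\big\{\chi(T_i;b'+w'_i(k))-\chi(T_i;b+w_i(k))\big\}
=\tilde O\Big(1+\sqrt{n\iota}+n\iota\big(\|b\|+\iota+\sqrt{k/n}\big)\Big).\tag{7}
$$
Moving to the nearest point of the net changes each score difference by less than $1/n$. By (6), this affects $\tilde O(1)$ observations. So (6) and (7) hold simultaneously for all small $b,b'$ and all $u\in[1/n,1]$, and may be applied to random arrays. Lemma 2(ii) and (6) give
$$
C_n(J_k)=\sum_i\chi\Big(T_i;\hat b+\frac knb^*+w'_i(k)\Big)+\tilde O(nu_k).\tag{8}
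$$

It remains to separate $\hat b$ from the observations being classified. Consider the strip
$$
\mathcal S=\big\{t:\operatorname{gap}(t;0)\le(\log n)^{C_1}\sqrt{r/n}\big\},
$$
which has probability $\tilde O(\sqrt{r/n})$. Take fresh copies $T_i'$ of $T$ and put
$$
(T_i^\circ,T_i^*)=\begin{cases}(T_i',T_i)&\text{if }T_i\in\mathcal S\text{ or }T_i'\in\mathcal S,\\(T_i,T_i')&\text{otherwise.}\end{cases}
$$
The exchange takes place on a symmetric event. Hence $(T_i^\circ)$ and $(T_i^*)$ are independent i.i.d. samples, and they are independent of $(\varepsilon',\zeta,\eta)$. Let $\delta+\tilde b$ be the scores fitted to $(T_i^\circ)$.

The fitted scores are a smooth function of the sample mean of a vector $\Psi(T)$ which is quadratic in $X^0$ in each stratum. The differences $\Psi(T_i)-\Psi(T_i^\circ)$ are i.i.d., symmetric and $\tilde O(1)$. They vanish outside an event of probability at most $2P(T\in\mathcal S)$. Bernstein's inequality gives
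$$
\hat b-\tilde b=\tilde O\big((nr)^{1/4}/n\big).
$$
By (7) and (8), for $0\le k\le r$,
$$
C_n(J_k)=\sum_i\chi(T_i;\tilde b+w_i(k))+\tilde O\big((nr)^{1/8}+\sqrt k+k^{3/2}n^{-1/2}\big).
$$

Choose $C_1$ so large that the perturbations $\tilde b+w_i(k)=\tilde O(\sqrt{r/n})$ change no allocation of a point $T_i$ or $T_i'$ outside $\mathcal S$. This is possible because the law of $\tilde b$ does not depend on $C_1$. For each $i$, either $T_i^*=T_i$ or both points lie outside $\mathcal S$. In both cases $\chi(\cdot\,;\tilde b+w_i(k))-\chi(\cdot\,;\tilde b)$ takes the same value at $T_i$ and at $T_i^*$. Therefore
$$
S_n(k)-S_n^*(k)=\tilde O\big((nr)^{1/8}+\sqrt k+k^{3/2}n^{-1/2}\big).
$$
By (H1), for $k\ge1$ this is $\tilde O\big(n^{-\gamma/8}((nk)^{1/4}+k)\big)$. $\square$

### 6.3 Proof of Theorem 1

By Proposition 1, it suffices to study $S_n^*$. Its joint law with $(\zeta_j,\eta_j)$ is unchanged if the same sequence is used for all $n$. Fix a realisation for which $k^{-1}\sum_{j\le k}\zeta_j\zeta_j^T$ converges to its expectation, and an arbitrary deterministic sequence $\tilde b=O(n^{-1/2})$. Constants may depend on these choices. The unconditional statements then follow by dominated convergence.

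Now $S_n^*(k)=\sum_iY_i(k)$ is a sum of i.i.d. processes whose increments take values in $\{-1,0,1\}$. The vector $w_i(k)$ is centred Gaussian with covariance $n^{-1}\sum_{j\le k}\zeta_j\zeta_j^T=O(n^{-\gamma})$. It leaves a fixed neighbourhood of $0$ with probability smaller than any power of $1/n$, so Lemma 1 applies.

*Mean.* By Lemma 1(ii),
$$
R(\tilde b+w)-R(\tilde b)=R(w)-R(0)+O\big(\|\tilde b\|^2+\|\tilde b\|\,\|w\|\big).
$$
With Lemma 1(iv), this gives, uniformly in $1\le k\le r$ as $n\to\infty$,
$$
ES_n^*(k)=-\tfrac12\sum_a\kappa_a\Theta_a(k)+o(k)+O(\sqrt k).\tag{9}
$$
Since $\Theta_a(k)/k\to v_a$, the mean is $O(k)$, and it is equivalent to $-\vartheta k$ when $k\to\infty$.

*Finite-dimensional laws.* Put $\Lambda(k)=\sum_{j\le k}(1+\|\zeta_j\|^2)$. Lemma 1(iii) and the formula for the absolute mean of a Gaussian variable give
$$
\sqrt n\,E\big(Y_1(k)-Y_1(k')\big)^2=\sqrt{8/\pi}\sum_a\kappa_a|\Theta_a(k)-\Theta_a(k')|^{1/2}+o\big(|\Lambda(k)-\Lambda(k')|^{1/2}\big).\tag{10}
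$$
Squared means contribute $O(k^2/n)=o(\sqrt{nk})$ to the variance of $S_n^*(k)$. The summands are bounded and the normalisations tend to infinity, so Lindeberg's theorem applies. For fixed $r$, the main term of (10) is the conditional variance of $G(k)-G(k')$, which proves (i). In case (ii), (9) and (10) give the finite-dimensional laws of $\tau B(t)-\vartheta c^{3/4}t$.

*Tightness.* Let $\bar S=S_n^*-ES_n^*$. By Rosenthal's inequality and Lemma 1(i),
$$
E|\bar S(k)-\bar S(k')|^8\le Cn^2|\Lambda(k)-\Lambda(k')|^2 .
$$
When the tails of increments are bounded by a power greater than one of an additive function of the interval, the same bound holds for their maximum, up to a constant (Billingsley 1968, Theorem 12.2). Hence
$$
P\Big(\max_{k'\le j\le k}|\bar S(j)-\bar S(k')|\ge x\Big)\le Cx^{-8}n^2(\Lambda(k)-\Lambda(k'))^2.\tag{11}
$$
The function $\Lambda(\lfloor tk_n\rfloor)/k_n$ converges uniformly to a linear function. Divide $[0,k_n]$ into $N$ equal blocks and take $x=\epsilon(nk_n)^{1/4}$. The bounds (11) for these blocks add up, in the limit, to at most $C\epsilon^{-8}/N$. This gives asymptotic equicontinuity and completes (ii).

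Finally, (11) on dyadic blocks gives
$$
P\big(|\bar S(k)|>\vartheta k/8\text{ for some }k\in[An^{1/3},r]\big)\le C\sum_{j\ge0}n^2(2^jAn^{1/3})^{-6}\le CA^{-6}.
$$
Together with (9) and Proposition 1, this proves (iii). $\square$

### 6.4 Proof of Theorem 2

By Lemma 3, negative values of $k$ can be ignored, also in (iv).

A continuous Gaussian process on a $\sigma$-compact metric space, all of whose increments have positive variance, almost surely attains its supremum at no more than one point (Kim and Pollard 1990, Lemma 2.6). This applies to $B$ plus a drift, and conditionally to $G$. The convergences in (i) and (ii) then follow from Theorem 1 by continuous mapping.

In case (iii), Theorem 1(iii) shows that $\hat k/n^{1/3}$ is tight. Theorem 1(ii), with $k_n=\lfloor An^{1/3}\rfloor$ for every $A$, identifies the limit as the maximiser of $\tau B(t)-\vartheta t$ on $[0,\infty[$. Self-similarity gives the stated form. The maximisers are positive because $\limsup_{t\downarrow0}B(t)/t=+\infty$ almost surely.

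For (iv), put $k_n=\min(r,\lfloor n^{1/3}\rfloor)$. Passing to subsequences, we may suppose that we are in one of the cases (i)–(iii). Up to an event of vanishing probability, $\hat k(t_n)=0$ means that $\max_kS_n(k)\le t_n$. By Theorem 1, $\max_kS_n(k)/(nk_n)^{1/4}$ is tight, which gives sufficiency. The limit law of $S_n(k_n)/(nk_n)^{1/4}$ is unbounded above, which gives necessity.

It remains to study $k_r^*$. Since the $\zeta_j$ are i.i.d., $G$ has stationary increments, and $(G(r-k)-G(r))_{k\le r}$ has the law of $(G(k))_{k\le r}$. This proves the symmetry.

The exponent $3/4$ is that of Molchan (1999) for $B$ itself. To allow for the random clocks $\Theta_a$, we use the link between persistence and expected maxima, as in Aurzada, Guillotin-Plantard and Pène (2018). Put
$$
m_r=E\max_{0\le k\le r}G(k),\qquad D_r=-\max_{1\le k\le r}G(k),
$$
so that $P(k_r^*=0)=P(D_r>0)$. The bounds $EG(r)_+\le m_r\le C\sum_aE\,\Theta_a(r)^{1/4}$ show that $m_r\asymp r^{1/4}$. Stationarity of the increments gives $m_r-m_{r-1}=E(D_r)_+$, which is nonincreasing in $r$. Hence, for every integer $A\ge2$,
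$$
\frac{m_{Ar}-m_r}{Ar}\le E(D_r)_+\le\frac{m_r}r .
$$
Taking $A$ large yields $E(D_r)_+\asymp r^{-3/4}$. Now $(D_r)_+\le|G(1)|\mathbf 1_{\{D_r>0\}}$, and $G(1)$ has moments of all orders. Hölder's inequality gives $P(D_r>0)\ge r^{-3/4-o(1)}$.

For the upper bound, fix a small $\epsilon>0$. Put $j=\lceil r^\epsilon\rceil$ and $D=-\max_{1\le k\le r/j}G(jk)$, so that $D\ge D_r$. The preceding argument, applied to $(G(jk))_k$, gives $ED_+\le Cjr^{-3/4}$.

Let $V$ be the variance of $G(j)$ given $\zeta$, and let $N=G(j)/\sqrt V$. For large $r$ we have $P(V<1)\le1/r$. The covariance formula of $B$ shows that $\operatorname{Cov}(G(jk),N\mid\zeta)\ge\sqrt V/2$ for $k\ge1$. So, when $V\ge1$, the change of measure with density $e^{-N-1/2}$ shifts every $G(jk)$ down by at least $1/2$. By Hölder's and Markov's inequalities,
$$
P(D>0)\le\frac1r+E\big[e^{-N-1/2}\mathbf 1_{\{D>1/2\}}\big]\le\frac1r+C_\epsilon\,(jr^{-3/4})^{1-\epsilon}.
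$$
Letting $\epsilon$ tend to $0$ completes the proof. $\square$

### 6.5 Proof of Theorems 3 and 4

We must control the full sample and the $n$ leave-one-out samples together. Let $n'\in\{n,n-1\}$ be the size of the sample considered. In the setting of Theorem 4, the value $f(1)=+\infty$ places variable $1$ first. We modify $\sigma$ accordingly, which changes no $J_k$ with $k\ge0$.

**Lemma 4.** *In the setting of either theorem, simultaneously for these $n+1$ samples:*

*(i) $n'\hat\xi_{J_k}=\Xi_k+\tilde O\big((r-k)\sqrt{r/n}\big)$ for $0\le k\le r$;*

*(ii) with probability tending to one, $\hat\sigma=\sigma$ and $\hat s\ge s$ for all $(\alpha,\beta)\in\mathcal P_n$.*

*Proof.* Let $\mathbf X_j$ be the column of observations of variable $j$, and $\mathbf 1_{\ell m}$ the indicator column of a stratum. Let $\Pi_K$ be the projector of the least-squares regression, cell by cell, on a constant and the variables in $K$. The definition of the empirical criterion can be rewritten as
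$$
\hat\xi_K=n'^{-2}\sum_{\ell,m}\sum_{j\notin K}\big\langle\mathbf X_j,(\mathrm{Id}-\Pi_K)\mathbf 1_{\ell m}\big\rangle^2.\tag{12}
$$

Suppose that $k$ innovations are added to regressors $K\subset J_0$. Given $(T_i)$, the increment $\Pi'$ of the projector is, in each cell, the projector onto a uniformly distributed $k$-dimensional subspace of a space whose dimension is of order $n$. So, for every column $\mathbf x$ determined by $(T_i)$,
$$
\|\Pi'\mathbf x\|^2=\tilde O(k\|\mathbf x\|^2/n).\tag{13}
$$

The column $(\mathrm{Id}-\Pi_{J_0})\mathbf 1_{\ell m}$ differs from $(\rho_{\ell m}(T_i))_i$ by $\tilde O(1)$ in Euclidean norm, because the regression coefficients are estimated within $\tilde O(n^{-1/2})$. By (13), the corresponding difference for $J_k$ is $\tilde O(\sqrt r)$. It is independent of $\mathbf E_j$ for $j>k$. Removing one observation changes the sum in Lemma 2(i) by $\tilde O(n^{-1/2})$. Hence, in every sample,
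$$
n'^{-1/2}\big\langle\mathbf E_j,(\mathrm{Id}-\Pi_{J_k})\mathbf 1_{\ell m}\big\rangle=\eta_{j,\ell m}+\tilde O(\sqrt{r/n})\qquad(j>k).
$$
In each cell, $X-\sum_j\varepsilon_j\lambda_j$ is an affine function of $X^0$. The $\lambda_j$ are fixed in Theorem 3 and orthonormal in Theorem 4. Substitution in (12) gives (i).

If $j\notin I_1$, then $X^{(j)}$ is, in each cell, an affine function of the other variables plus a Gaussian error independent of them and of $(U,Z)$. Thus (12) gives $\hat\xi_{K_j}=\tilde O(1/n)$.

If $j\in I_1$, then $\hat\xi_{K_j}=\xi_{K_j}+\tilde O(n^{-1/2})$. For fixed $r$, this holds because $\hat\xi_{K_j}$ is a smooth function of sample moments. In Theorem 4, (13) shows that the noise regressors change the inner products in (12) by only $\tilde O(r)$, and $r\le\sqrt n$.

The finite penalties $n'^{-\alpha}f(j)$ tend to zero. Their differences are at least of order $n^{-1/2+\gamma}$ among relevant variables. Among irrelevant variables they are at least $n^{-1+\gamma}$, up to logarithms. They therefore dominate the respective errors, and $\hat\sigma=\sigma$.

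Finally, for $K\subsetneq I_1$, the terms of (12) with $j\in I_1$ have a positive limit. On the other hand, (1) tends to $0$ at $i=s$. Hence $\hat s\ge s$. $\square$

Write $\Xi'_k=n'\hat\xi_{J_k}$. By Lemma 4, each sample selects the set $J_k$ that minimises
$$
\Xi_k'+x'g_k\quad(0\le k\le r),\qquad\text{where } x'=n'^{\,1-\beta}=n^{1-\beta}+O(n^{-\gamma}).
$$

*Proof of Theorem 3.* For $k<k'$, the difference $\Xi_k-\Xi_{k'}$ is a nonzero quadratic form in Gaussian variables, as one sees by keeping only $\eta_{k+1}$. Diagonalising it gives
$$
\sup_yP(|\Xi_k-\Xi_{k'}-y|\le u)\le C\sqrt u .
$$
Take $u=n^{-\gamma/2}$ and sum over the at most $L_n$ values of $\beta$. With probability tending to one, for every such $\beta$, the numbers $\Xi_k+n^{1-\beta}g_k$ are more than $u$ apart. All $n+1$ samples then select the same set $J_k$, with $k\in\mathcal V$, and the cross-validated count is $C_n(J_k)$.

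Each $k\in\mathcal V$ is the unique minimiser on an open interval of values of $x$. Since $L_n/\log n\to\infty$, the values $n^{1-\beta}$ become dense in $]1,\infty[$. So, with probability tending to one, every element of $\mathcal V$ occurs, and $\hat I_1=J_k$ for a maximiser $k$ of $S_n$ over $\mathcal V$. As $\mathcal V$ is a function of $\eta$ and $G$ has no ties, Theorem 1(i) gives the limit law.

If $\Xi_0>g_r-g_0$, then $0$ is not a minimiser for $x$ close to $1$, because $\Xi_r=0$. So $\mathcal V$ contains some $k\ne0$. Given $(\zeta,\eta)$, the event $G(k)>0=G(0)$ has probability $1/2$. This gives the lower bound, which is positive because $\Xi_0$ is unbounded. $\square$

*Proof of Theorem 4.* Here $\Xi_k=\sum_{k<j\le r}\|\eta_j\|^2$, $g_0\le g(s)$, and $g_k=g(s+k)$ for $k\ge1$. We first show that, with probability tending to one, in all samples,
$$
\frac{\Xi_k'}{\Xi'_0}>\frac{g_r-g_k}{g_r-g_0}\qquad(0<k<r).\tag{14}
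$$
Since $\sqrt{r/n}\le r^{-1/2}n^{-\gamma}$, Lemma 4(i) and Kolmogorov's inequality show that the left side is $1-k/r+O_P(r^{-1/2})$, uniformly. There are three ranges.

- If $k\le r/(\log r)^{\theta+1}$, the right side is at most $1-C^{-1}(\log r)^{-\theta}$, and (14) follows.
- If $r/(\log r)^{\theta+1}<k\le r/2$, the right side tends to $0$ uniformly, while the left side exceeds $1/3$.
- If $r/2<k<r$, the right side is at most $C(r-k)/(r\log r)$. The strong law of large numbers, applied to the positive variables $\|\eta_j\|^2$ in reverse order, gives $\max_{k<r}(r-k)/\Xi_k=O_P(1)$. By Lemma 4(i), the same holds for $\Xi_k'$. Since $\Xi_0'=O_P(r)$, (14) follows again.

By (14), every intermediate point $(g_k,\Xi'_k)$ lies strictly above the chord joining $(g_0,\Xi_0')$ and $(g_r,0)$. Each sample therefore selects $I$ if $\Xi'_0>x'(g_r-g_0)$, and $I_1$ otherwise.

Next, we show that the samples agree. We have
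$$
\Xi_0'-x'(g_r-g_0)=\Xi_0-n^{1-\beta}(g_r-g_0)+\tilde O(\sqrt r\,n^{-\gamma}).
$$
The variable $\Xi_0$ is a fixed positive multiple of a $\chi^2_r$ variable plus an independent term, so its density is at most $C/\sqrt r$. The probability that two samples disagree for some $\beta$ in the grid is thus at most $L_n(\log n)^Cn^{-\gamma}+o(1)$, which tends to $0$.

Both sets occur, because $\Xi_0/r$ tends to a positive constant. The largest $\beta$ in the grid gives $x'\to1$ and selects $I$. Any $\beta\le1/2$ gives $x'\gg r$ and selects $I_1$.

Consequently, with probability tending to one, $\hat I_1=I_1$ if $S_n(r)<0$ and $\hat I_1=I$ if $S_n(r)>0$. For $c<\infty$, Theorem 1(ii) shows that $(nr)^{-1/4}S_n(r)$ converges in distribution to $N(-\vartheta c^{3/4},\tau^2)$. For $c=\infty$, Theorem 1(iii) shows that $P(S_n(r)<0)\to1$. $\square$
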